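# Finiteness of the Solution Set and Convergence of Inexact Ordered-Subsets Iterations for Variational ARD in Transmission Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the global convergence theorem of Kaganovsky et al. for variational automatic relevance determination (VARD) under Poisson noise and Beer's law. That theorem concerns limit points of an exact iteration, and it overlooks limits at which variances vanish. We enlarge the solution set to include such limits and prove that, for all data, its points produce only finitely many vectors of predicted counts. The solution set itself is finite for the pixel-basis prior, for any system matrix satisfying a rank condition, and, under mild hypotheses, for almost every system matrix with a given sparsity pattern. In each case the entire sequence of means, variances and hyperparameters converges. This holds with ordered subsets, and with errors that need only tend to zero as long as the surrogate values do not diverge. The main tool is a finiteness theorem for positive sums of exponentials with an arbitrary penalty whose gradient is rational. It is proved by combining Ax's theorem with a symplectic dimension bound.

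## 1. Introduction

Statistical reconstruction in transmission tomography balances a Poisson likelihood against a prior. The VARD method of Kaganovsky, Han, Degirmenci, Politte, Brady, O'Sullivan and Carin [1] learns this balance from the data. Its parallel implementation, PAR-VARD, is an alternating minimization (AM) algorithm made up of one-dimensional problems.

The VARD objective is not convex. A guarantee about limit points therefore leaves open whether the iterates settle on one image or drift along a continuum of solutions. The question matters in practice, because the one-dimensional problems are solved approximately and one would like to use only some of the rays in each iteration. In this paper we show that Beer's law severely restricts such continua, and we derive convergence guarantees from this fact.

### 1.1. Model

The counts $y\in\{0,1,2,\dots\}^n$ are independent Poisson variables with means $\eta_i\exp(-(\Phi x)_i)$, where $x$ is the image. We assume that $\eta_i>0$ and that the system matrix $\Phi=(\phi_{ij})\in\mathbb R_+^{n\times p}$ has no zero column. Write $\tilde\Phi=\Phi\odot\Phi$ for its entrywise square.

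VARD approximates the posterior by a product of Gaussians with means $m$ and variances $v$. Thus the unknown is
$$z=(m,v)\in\Omega=[0,\infty)^p\times(0,\infty)^p .$$
The *predicted counts* $\mu$ and two associated backprojections are
$$\ell(z)=-\Phi m+\tfrac12\tilde\Phi v,\qquad \mu_i(z)=\eta_ie^{\ell_i(z)},\qquad c=\Phi^T(y-\mu),\qquad \beta=\tilde\Phi^T\mu. \tag{1.1}$$
Every $\beta_j$ is positive.

### 1.2. Background

#### 1.2.1. The Existing Guarantee

The Global Convergence Theorem of [1, Sec. 4.3] asserts that the objective values of exact PAR-VARD converge and that every limit point satisfies the Karush–Kuhn–Tucker (KKT) conditions. It does not assert convergence of the iterates, and ordered subsets are left for future work.

The statement also needs a correction. The KKT conditions require $v>0$, whereas the iterates can approach $v_j=0$. In Example 4.2 no KKT point exists.

#### 1.2.2. General Convergence Theorems

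Classical theorems on majorization–minimization give convergence of the iterates under the *assumption* that the stationary points are isolated [2, 3]. The Kurdyka–Łojasiewicz (KŁ) method replaces this assumption by sufficient-decrease and relative-error conditions [4]. A recent version for Poisson imaging is [5].

Two obstacles arise in our setting. First, the variance updates have the geometry of the logarithmic barrier. Chen, Fan and So [6] extend the KŁ method to boundary limits for many kernels, but show that their inequality can fail for this one [6, Example 2]. Second, the KŁ inequality permits arcs of stationary points, and Proposition 5.1 shows that such an arc would destroy convergence even under summable errors.

#### 1.2.3. Finiteness by Transcendence

Wang [7] used Ax's theorem [10] to prove that homoscedastic Gaussian mixtures have finitely many critical points. Améndola and Rodriguez [8] and Okuno [9] extended this to all Gaussian mixtures. The strategy of applying Ax's theorem along an arc of critical points is found in these works.

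Their upper bound on the transcendence degree uses the fact that the unknowns are algebraic over the exponentials; see the finite-fiber hypothesis of [8, Theorem 4.2]. In VARD this holds for the pixel-basis prior, but we do not know it for priors that couple pixels. We replace it with a bound that uses only the symmetry of the Hessian and the positivity of the predicted counts.

### 1.3. Contributions

1. We prove that the solutions of VARD, including those with vanishing variances, give only finitely many vectors of predicted counts. No rank or genericity assumption is needed.
2. We prove that the solution set is finite under any one of three conditions on the scanner and the prior (Theorem 4.5). None of them restricts $y$ or $\eta$, and two of them allow undersampling.
3. We deduce that the predicted counts converge, and that the whole sequence of iterates converges under any of these conditions (Theorem 4.7). The algorithm may use ordered subsets and inexact, nonmonotone updates.
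4. For exact updates, we show that the limit also satisfies a first-order condition at the pruned pixels.

### 1.4. Outline of the Paper

Sections 2 and 3 describe the objective and the algorithm. Section 4 contains the optimality conditions, the finiteness theorems and the convergence theorem. Sections 5–7 discuss connections, limitations and conclusions. Three technical proofs are placed in the appendices.

## 2. Variational ARD

### 2.1. Prior

Let $\Psi^1,\dots,\Psi^R$ be real $p\times p$ matrices, and **assume throughout that $\Psi^1$ is nonsingular**. The case $R=1$ is the setting of the theorem in [1]. The case $R=2$ includes the overcomplete difference prior with shared hyperparameters of [1, Sec. 6].

Let $\psi^r_k$ be the $k$th row of $\Psi^r$, written as a column, and put
$$Q_k=\sum_r\psi_k^r(\psi_k^r)^T,\qquad A_{kj}=(Q_k)_{jj},\qquad \gamma_k(z)=m^TQ_km+(Av)_k .$$
If $A_{kj}=0$, then row $j$ and column $j$ of $Q_k$ vanish. After applying one permutation to the rows of all the $\Psi^r$, we may assume that $\Psi^1$ has no zero on its diagonal. Then $A_{kk}>0$.

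### 2.2. Objective

For fixed $z$, the objective of [1] is minimized over the hyperparameters at $\gamma(z)$. Up to a constant, the minimum value is
$$G(z)=L(z)+\frac12\sum_{k=1}^p\log\frac{\gamma_k(z)}{v_k},\qquad L(z)=y^T\Phi m+\sum_{i=1}^n\mu_i(z). \tag{2.1}$$

**Lemma 2.1.** *The function $G$ is bounded below on $\Omega$. On each sublevel set there is a constant $C$ such that*
$$\gamma_k\le Cv_k,\qquad m_k^2\le Cv_k,\qquad v_k\le C\qquad\text{for all }k. \tag{2.2}$$

*Proof.* We have $L\ge0$ and $\gamma_k/v_k\ge A_{kk}$. Hence $G$ is bounded below, and on a sublevel set both $L$ and the ratios $\gamma_k/v_k$ are bounded above.

Let $\Sigma=\operatorname{Diag}(\sqrt v)$. The matrix $\Sigma^{-1}\Psi^1\Sigma$ has squared entries at most $A_{kj}v_j/v_k\le\gamma_k/v_k$, and its determinant is $\det\Psi^1\ne0$. Its inverse is therefore bounded. It maps $\Sigma^{-1}m$ to $\Sigma^{-1}\Psi^1m$, whose squared entries are at most $\gamma_k/v_k$. Thus $\Sigma^{-1}m$ is bounded.

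Finally, let $v_j$ be the largest variance and choose $i$ with $\phi_{ij}>0$. Then $\ell_i\ge\frac12\phi_{ij}^2v_j-C'\sqrt{v_j}$ for a constant $C'$. Since $\mu_i\le L$ is bounded, so is $v_j$. ∎

## 3. Parallel AM Algorithm with Ordered Subsets

We use the separable surrogates of [1, Sec. 3]. Set
$$Z_1=\max_i\sum_j\big(\phi_{ij}+\tfrac12\phi_{ij}^2\big),\qquad Z_2=\max_{k,r}\sum_j|\psi^r_{kj}|,$$
and define the following functions of $z$:
$$f_j=\sum_k\frac{(Q_km)_j}{\gamma_k},\qquad \xi_j=\sum_k\frac{A_{kj}}{\gamma_k},\qquad g_j=\frac{Z_2}2\sum_{k,r}\frac{|\psi^r_{kj}|}{\gamma_k}. \tag{3.1}$$
For a reference point $\hat z\in\Omega$, let
$$U_i(z;\hat z)=\mu_i(\hat z)\Big[1+\sum_j\frac{\phi_{ij}}{Z_1}\big(e^{-Z_1(m_j-\hat m_j)}-1\big)+\sum_j\frac{\phi_{ij}^2}{2Z_1}\big(e^{Z_1(v_j-\hat v_j)}-1\big)\Big],$$
$$V(z;\hat z)=\sum_j\Big[\frac12\log\frac{\gamma_j(\hat z)}{v_j}+f_j(\hat z)(m_j-\hat m_j)+g_j(\hat z)(m_j-\hat m_j)^2+\frac{\xi_j(\hat z)}2(v_j-\hat v_j)\Big].$$

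Jensen's inequality gives $U_i(z;\hat z)\ge\mu_i(z)$. Concavity of the logarithm and the bound $((\psi_k^r)^Tu)^2\le Z_2\sum_j|\psi^r_{kj}|u_j^2$ give $V(z;\hat z)\ge G(z)-L(z)$. In both inequalities the two sides have the same value and gradient at $z=\hat z$.

Following incremental optimization transfer [11], we allow each ray to keep its own reference point.

**Algorithm 1 (inexact PAR-VARD with ordered subsets).** Fix $z^0\in\Omega$, an integer $T\ge1$, a fraction $\kappa\in(0,1]$ and tolerances $\varepsilon_t\ge0$. For $t=0,1,\dots$:

1. Refresh any subset of the rays. All rays must be refreshed at $t=0$, and each ray at least once in every $T$ consecutive iterations. Let $s(i,t)\le t$ be the latest refresh time of ray $i$.
2. Form
$$S_t(z)=y^T\Phi m+\sum_iU_i(z;z^{s(i,t)})+V(z;z^t),$$
and write $E_t=S_t(z^t)$ and $D_t=E_t-\min_\Omega S_t$.
3. Choose any $z^{t+1}\in\Omega$ with
$$S_t(z^{t+1})\le E_t-\kappa D_t+\varepsilon_t .$$

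The hyperparameters are $\gamma^t=\gamma(z^t)$. The function $S_t$ is a sum of one-dimensional convex functions. It has a unique minimizer because $g_j,\xi_j>0$ and because of the terms $-\frac12\log v_j$. Moving a reference point to $z^{t+1}$ cannot increase the surrogate at $z^{t+1}$, so
$$G(z^t)\le E_t,\qquad E_{t+1}\le E_t-\kappa D_t+\varepsilon_t. \tag{3.2}$$

*Remark.* We call the updates *exact* if $\kappa=1$ and $\varepsilon_t=0$. Exact updates with $T=1$ give PAR-VARD, with the hyperparameters computed from the new mean and variance as in the analysis of [1]. An arbitrary positive initial $\gamma$ only shifts the start by one iteration. Step 3 also covers damped steps and one-dimensional solvers stopped at a tolerance.

## 4. Optimality Conditions and Convergence Analysis

### 4.1. Optimality Conditions

Let $I\subseteq\{1,\dots,p\}$ be a set of retained pixels, and let $J$ be its complement, the pruned pixels. Call $I$ *admissible* if $A_{kj}=0$ for all $k\in J$ and $j\in I$. For such $I$, put
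$$\Omega_I=\{z:\ m_I\ge0,\ v_I>0,\ m_J=v_J=0\},\qquad G_I=L+\frac12\sum_{k\in I}\log\frac{\gamma_k}{v_k}.$$
On $\Omega_I$ we have $\gamma_k>0$ exactly when $k\in I$. Let $f^I$ and $\xi^I$ be given by (3.1) with the sums restricted to $k\in I$.

**Definition 4.1.** Let $\mathcal S_I$ be the set of KKT points of $G_I$ on $\Omega_I$. These are the points satisfying
$$c_j+f^I_j\ge0,\qquad m_j(c_j+f_j^I)=0,\qquad \frac1{v_j}=\beta_j+\xi_j^I\qquad(j\in I). \tag{4.1}$$
The *solution set* $\mathcal S$ is the union of the $\mathcal S_I$ over all admissible $I$.

The KKT set of [1] corresponds to $I=\{1,\dots,p\}$. The other pieces cannot be omitted.

**Example 4.2.** Take $n=p=R=1$, $\Phi=\Psi^1=\eta=1$ and $y=2$. Suppose (4.1) holds with $v>0$. If $m=0$, then $\gamma=v$ and hence $\beta=0$, which is impossible. So $m>0$ and $\mu=2+m/\gamma>2$. But then $v<1/\mu<1/2$, and $\mu=e^{-m+v/2}<e^{1/4}<2$. Thus the KKT set of [1] is empty, and $\mathcal S=\{(0,0)\}$.

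There is also a first-order condition at the pruned pixels. Draw an edge $k\to j$ between elements of $J$ when $A_{kj}>0$. A *leading block* is a strongly connected component $B$ that receives no edge from $J\setminus B$. For such a block, $I\cup B$ is admissible.

The matrix $A_{BB}$ is irreducible with positive diagonal, hence fully indecomposable. By the Sinkhorn–Knopp theorem [12], there is a unique vector $w$, positive on $B$, zero elsewhere and of sum one, such that $(A_{kj}w_j/(Aw)_k)_{k,j\in B}$ is doubly stochastic. The *boundary condition* is that, for every leading block $B$ and every $u\ge0$ supported on $B$,
$$\Lambda_B(u):=(\beta+\xi^I)^Tw+2(c+f^I)^Tu+\sum_{k\in B}\frac{u^TQ_ku}{(Aw)_k}\ \ge\ 0. \tag{4.2}$$

*Remark.* The number $\frac12\Lambda_B(u)$ is the limit of the derivative of $\tau\mapsto G_{I\cup B}(z+\tau(u,w))$ as $\tau\downarrow0$. So (4.2) says that restoring the block gives no first-order gain. For the pixel-basis prior it reads $\beta_j\ge\max(-c_j,0)^2$ for $j\in J$.

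### 4.2. Definitions and Cited Results

*Definable* means definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [13]. This includes every set described by a first-order formula in polynomials, exponentials and logarithms. We use the following facts [13, 14].

- **Analytic cell decomposition.** A definable set is a finite union of cells, each a connected analytic manifold. The decomposition can be taken compatible with a coordinate projection, and such that given definable functions are analytic on the cells.
- **Definable choice.** A definable family of nonempty sets has a definable selection.
- **Uniform finiteness.** The finite members of a definable family have bounded cardinality. In particular, the parameters of the infinite members form a definable set.

We also use Ax's theorem [10] in the following form; see [8, Proposition 3.5].

**Ax's theorem.** *Let $q\ge1$, and let $u_1,\dots,u_q$ be real analytic functions on an interval that are linearly independent over $\mathbb Q$ modulo constants. Then*
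$$\operatorname{trdeg}_{\mathbb R}\mathbb R(u_1,\dots,u_q,e^{u_1},\dots,e^{u_q})\ge q+1.$$

**Definition 4.3.** A *pattern* is a set $\mathcal E\subseteq\{1,\dots,n\}\times\{1,\dots,p\}$ with at least two elements in each column. We identify $(0,\infty)^{\mathcal E}$ with the system matrices whose support is $\mathcal E$. For these matrices every pixel is crossed by at least two rays.

### 4.3. Finiteness of the Solution Set

We begin with a statement that does not depend on the form of the prior.

**Theorem 4.4.** *Let $X\subseteq\mathbb R^d$ be open and semialgebraic. Let $h:X\to\mathbb R$ have a gradient whose entries are rational functions with denominators that do not vanish on $X$. Let $a_i\in\mathbb R^d$ and $\eta_i>0$, and put*
$$F(x)=h(x)+\sum_{i=1}^n\eta_ie^{a_i^Tx}.$$
*Then the map $x\mapsto(F(x),a_1^Tx,\dots,a_n^Tx)$ takes finitely many values on the critical set of $F$.*

*Proof.* The critical set is definable, so it is a finite union of connected analytic manifolds. The function $F$ is constant on each of them. It suffices to show that the functions $\ell_i=a_i^Tx$ are constant along every analytic arc $x(s)$ of critical points.

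Regard $x_j$, $\ell_i$ and $\mu_i=\eta_ie^{\ell_i}$ as analytic functions of $s$. They generate a field $\mathbb K=\mathbb R(x,\mu)$ of real meromorphic functions. Let
$$\mathcal R=\{r\in\mathbb Z^n:\ r^T\ell\text{ is constant}\},\qquad N=\{u\in\mathbb K^n:\ r^Tu=0\text{ for all }r\in\mathcal R\}.$$
Then $q=\dim_{\mathbb K}N=n-\operatorname{rank}\mathcal R$ is the dimension of the $\mathbb Q$-span of the $\ell_i$ modulo constants. Suppose that $q\ge1$.

Let $\delta$ range over the $\mathbb R$-linear derivations of $\mathbb K$, and consider the $\mathbb K$-vector space
$$W=\Big\{\big((\delta\ell_i)_i,\ (\delta\mu_i/\mu_i)_i\big)\Big\}\subseteq\mathbb K^n\times\mathbb K^n .$$
In characteristic zero, the rank of the differentials of a finite family equals its transcendence degree. Ax's theorem therefore gives
$$\dim_{\mathbb K}W=\operatorname{trdeg}_{\mathbb R}\mathbb R(\ell,\mu)\ge q+1. \tag{4.3}$$
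For $r\in\mathcal R$, both $r^T\ell$ and $\prod_i\mu_i^{r_i}$ are real constants. Hence $W\subseteq N\times N$.

Define $\langle u,u'\rangle=\sum_i\mu_iu_iu_i'$. The $\mu_i$ are positive functions and the $u_i$ are real, so $\langle u,u\rangle=0$ only for $u=0$. This form is thus nondegenerate on $N$. Consequently
$$\omega\big((u,w),(u',w')\big)=\langle u,w'\rangle-\langle u',w\rangle$$
is a nondegenerate alternating form on the $2q$-dimensional space $N\times N$.

The identity $\nabla h(x)+\sum_i\mu_ia_i=0$ holds in $\mathbb K$. Since $\nabla h$ is rational, the chain rule applies to it for every derivation. Apply $\delta$ to the identity and multiply by $(\delta'x)^T$, where $\delta'$ is a second derivation. This gives
$$\sum_i(\delta\mu_i)(\delta'\ell_i)=-(\delta'x)^T\,\nabla^2h(x)\,\delta x .$$
The right side is symmetric in $\delta$ and $\delta'$, so $\omega$ vanishes on $W\times W$. Thus $W$ lies in its own $\omega$-orthogonal complement, and $\dim_{\mathbb K}W\le q$. This contradicts (4.3). Hence $q=0$. ∎

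**Theorem 4.5 (Finiteness Theorem).** *The sets $\mu(\mathcal S)$ and $G_I(\mathcal S_I)$ are always finite. The set $\mathcal S$ is finite, for all counts $y$ and all intensities $\eta$, in each of the following cases.*

- **(A)** *The prior is the pixel-basis prior: $R=1$ and $\Psi^1$ is the identity.*
- **(B)** *The $n\times2p$ matrix $[\Phi\ \ \tilde\Phi]$ has rank $2p$.*
- **(C)** *The matrix $A$ is nonsingular, $\mathcal E$ is a pattern, and $\Phi\in(0,\infty)^{\mathcal E}$ lies outside a Lebesgue-null set that depends only on $\mathcal E$ and the prior.*

*Proof.* For admissible $I$ and $M\subseteq I$, let $X_{I,M}$ be the set of $z\in\Omega_I$ whose mean has support $M$. It is an open orthant in the coordinates $(m_M,v_I)$. Points of $\mathcal S\cap X_{I,M}$ are critical points of the restriction of $G_I$ to this orthant, and that restriction has the form required by Theorem 4.4. There are finitely many pairs $(I,M)$, so $\ell(\mathcal S)$, $\mu(\mathcal S)$ and $G_I(\mathcal S_I)$ are finite.

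(A) Fix $I$ and $\mu$, and hence $c$ and $\beta$. For $j\in I$, the case $m_j=0$ would give $\gamma_j=v_j$ and $\beta_j=0$. So $m_j>0$, and (4.1) gives
$$m_j=-c_j\gamma_j,\qquad v_j=\frac{\gamma_j}{1+\beta_j\gamma_j}.$$
Substitution in $\gamma_j=m_j^2+v_j$ yields $c_j^2(1+\beta_j\gamma_j)=\beta_j$. This determines $\gamma_j$, and therefore $z$.

(B) The map $\ell$ is injective and $\ell(\mathcal S)$ is finite.

(C) See Appendix A. ∎

*Remark 1.* The matrix $A$ is nonsingular for the priors used in [1]. It is strictly diagonally dominant for the neighborhood-average prior with at least two neighbors. It is triangular with positive diagonal for the overcomplete one-sided difference prior.

*Remark 2.* Cases (A) and (C) allow $n$ to be much smaller than $p$. In (C), a single exceptional set serves for all $y$ and $\eta$.

### 4.4. Convergence Analysis

The function $G$ need not extend continuously to points with pruned pixels. The next lemma shows that its limiting values along nearly stationary iterates nevertheless form a finite set. Define
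$$h_J=\inf_{w\in(0,\infty)^J}\frac12\sum_{k\in J}\log\frac{(A_{JJ}w)_k}{w_k},\qquad \mathcal V=\bigcup_{I\text{ admissible}}\big(G_I(\mathcal S_I)+h_J\big),$$
where $J$ is the complement of $I$ and $h_\emptyset=0$. Each $h_J$ is finite because $A_{kk}>0$. The set $\mathcal V$ is finite by Theorem 4.5.

**Lemma 4.6.** *Assume $\varepsilon_t\to0$. Let $t\to\infty$ through a set of times along which $E_{t-d}$ is bounded and $D_{t-d}\to0$ for each $d=0,\dots,T-1$. Along these times,*
$$z^{t+1}-z^t\to0,\qquad E_t-G(z^t)\to0 .$$
*Along a further subsequence, there is an admissible $I$ such that:*

1. *$z^t\to z^*\in\mathcal S_I$;*
2. *the matrix $P^t=(A_{kj}v_j^t/\gamma_k^t)_{k,j\in J}$ tends to a doubly stochastic matrix;*
3. *$E_t\to G_I(z^*)+h_J\in\mathcal V$.*

*Proof.* See Appendix B. ∎

**Theorem 4.7 (Global Convergence Theorem).** *Let $(z^t)$ be generated by Algorithm 1 from any $z^0\in\Omega$. Assume that $\varepsilon_t\to0$ and that $E_t$ does not tend to $+\infty$. Both assumptions hold if $\sum_t\varepsilon_t<\infty$, and in particular for exact updates. Then:*

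- **(a)** *The iterates are bounded, and $G(z^t)$ converges to an element of the finite set $\mathcal V$.*
- **(b)** *The limit points of $(z^t)$ form a connected subset of $\mathcal S$.*
- **(c)** *The predicted counts $\mu(z^t)$ converge.*
- **(d)** *In each of the cases* (A), (B), (C)*, the whole sequence $(m^t,v^t,\gamma^t)$ converges to $(z^*,\gamma(z^*))$, where $z^*$ is one of the finitely many points of $\mathcal S$.*
- **(e)** *If the updates are exact and $z^t\to z^*$, then $z^*$ also satisfies the boundary condition* (4.2).

*Proof.* If $\sum_t\varepsilon_t<\infty$, then (3.2) shows that $E_t$ is bounded above. This justifies the statement about the assumptions.

(a) We use a level-crossing argument familiar from stochastic approximation [15]. By Lemma 2.1 and the hypothesis, $\liminf E_t$ is finite. If $E_t$ does not converge, choose $a\notin\mathcal V$ with
$$\liminf E_t<a<\limsup E_t .$$
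By (3.2), $E_{t'}\le E_t+o(1)$ whenever $t\le t'\le t+T$. Hence the sampled sequence $E_{kT}$ lies below $a$ infinitely often and above $a$ infinitely often. So there are infinitely many $k$ with
$$E_{kT}\le a<E_{(k+1)T}.$$
For these $k$, and for $s$ in the window $kT\le s<(k+1)T$, inequality (3.2) gives
$$E_s\to a,\qquad \kappa\sum_sD_s\le\sum_s\varepsilon_s\to0 .$$
Lemma 4.6, applied at the times $(k+1)T-1$, gives $a\in\mathcal V$. This is a contradiction.

Thus $E_t$ converges, and (3.2) gives $D_t\to0$. The iterates are bounded by Lemma 2.1. Lemma 4.6 now applies to every infinite set of times, which proves (a).

(b) By Lemma 4.6, every limit point lies in $\mathcal S$, and $z^{t+1}-z^t\to0$. A bounded sequence with vanishing increments has a connected set of limit points.

(c) The image of the limit set under $\mu$ is connected, and it is finite by Theorem 4.5. It is therefore a single point.

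(d) In these cases the limit set is itself connected and finite. Convergence of $\gamma^t$ follows because $\gamma$ is a polynomial map.

(e) See Appendix C. ∎

## 5. Connections to Prior Art

### 5.1. The Role of Finiteness

The next proposition shows that any proof of convergence under our error model must exclude a continuum of interior solutions. A gradient inequality alone does not do this.

**Proposition 5.1.** *If $\mathcal S\cap\Omega$ is infinite, then Algorithm 1 has a nonconvergent run with $T=\kappa=1$ and $\varepsilon_t=O(t^{-2})$.*

*Proof.* By cell decomposition, $\mathcal S\cap\Omega$ contains a compact nonconstant analytic arc on which the support of $m$ is fixed. Let $z^t$ travel back and forth along the whole arc with steps of size $O(1/t)$. This is possible because $\sum 1/t=\infty$.

Since $\nabla S_t(z^t)=\nabla G(z^t)$, the point $z^t$ minimizes the convex function $S_t$, so $D_t=0$. Because the support is fixed, $\nabla G(z^t)^T(z^{t+1}-z^t)=0$. The Hessians of the $S_t$ are uniformly bounded near the arc. Hence $S_t(z^{t+1})-E_t=O(t^{-2})$. ∎

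### 5.2. Reweighted $\ell_2$ and MAP Estimation

Theorem 4.4 also applies, on each face of the nonnegative orthant, to penalized likelihood estimation with any penalty whose gradient is rational. One example is the penalty $\frac12\sum_k\log((\Psi x)_k^2+\epsilon)$ behind the reweighted $\ell_2$ method of [1, Sec. 5.2]. For every $\Psi$, every $\epsilon>0$ and all data, the KKT points of that problem give finitely many projections $\Phi x$. If $\Phi$ has full column rank, there are finitely many KKT points.

## 6. Limitations

We do not know whether $\mathcal S$ can be infinite when none of (A)–(C) holds. In that situation Theorem 4.7 gives convergence of the objective and of the predicted counts, but not of the image. Case (C) does not certify a particular scanner, whereas (B) can be checked once for a given geometry.

The nonsingularity of $\Psi^1$ excludes the improper priors discussed in [1, Sec. 6]. The boundary condition is established only for exact updates. We give no convergence rate, and we do not claim that the limit is a local minimizer.

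## 7. Conclusions

Along any arc of stationary points of VARD, Beer's law forces the predicted counts to be constant. This makes the solution set finite for the pixel-basis prior, for scanners satisfying a rank condition, and for generic scanners with the priors used in [1]. In these cases the guarantee on limit points in [1], corrected to allow pruning, becomes convergence of all the iterates. The convergence persists under ordered subsets and inexact updates.

## Appendix A. Proof of Theorem 4.5(C)

Fix $y$, a nonempty admissible $I$, and $M\subseteq I$. Let $\mathcal B$ be the set of $\Phi\in(0,\infty)^{\mathcal E}$ such that, for some $\eta$, the restriction of $G_I$ to $X_{I,M}$ has infinitely many critical points. There are countably many triples $(y,I,M)$, so it suffices to show that $\mathcal B$ is null.

The set $\mathcal B$ is definable. If it is not null, it has nonempty interior. Choose a witness $\eta(\Phi)$ definably, and decompose the set of pairs $(\Phi,\text{critical point})$ into analytic cells compatibly with the projection to $\Phi$. Some cell has an open base and fibers of positive dimension. We obtain an open set $\mathcal O$ on which $\eta(\Phi)$ is analytic, and an analytic family of critical points
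$$z(\Phi,s),\qquad\Phi\in\mathcal O,\quad s\in(0,1),$$
with $\dot z=\partial z/\partial s\ne0$. By Theorem 4.4, $\ell$ and $\mu$ do not depend on $s$. In particular,
$$\tilde\Phi\dot v=2\Phi\dot m. \tag{A.1}$$

The critical value $G_I(z(\Phi,s);\Phi,\eta(\Phi))$ is independent of $s$. Hence so is its total derivative with respect to $\phi_{ij}$. Because $z$ is critical, that derivative equals
$$(y_i-\mu_i)m_j+\mu_i\phi_{ij}v_j+\sum_le^{\ell_l}\frac{\partial\eta_l}{\partial\phi_{ij}} .$$
Differentiating in $s$ gives
$$(y_i-\mu_i)\dot m_j+\mu_i\phi_{ij}\dot v_j=0\qquad\text{for }(i,j)\in\mathcal E. \tag{A.2}$$
Multiply by $\phi_{ij}$, sum over $j$ and use (A.1). The result is $(y_i+\mu_i)(\Phi\dot m)_i=0$. Since $y_i+\mu_i>0$,
$$\Phi\dot m=0,\qquad\tilde\Phi\dot v=0. \tag{A.3}$$

View $\mathcal E$ as a bipartite graph on rays and pixels. For each simple cycle, consider the equation stating that the products of the $\phi_{ij}$ over its two sets of alternate edges are equal. These are finitely many nontrivial polynomial equations. Fix $\Phi\in\mathcal O$ satisfying none of them, and fix $s$.

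Suppose that $K=\{j:\dot v_j\ne0\}$ is nonempty. By (A.3), a ray that meets $K$ meets it in at least two pixels. Each pixel lies on at least two rays. Thus the subgraph on $K$ and the rays meeting $K$ has minimum degree at least two, and it contains a cycle. On this subgraph (A.2) gives
$$\phi_{ij}=\frac{\mu_i-y_i}{\mu_i}\cdot\frac{\dot m_j}{\dot v_j}.$$
The two alternate products around the cycle are therefore equal, contrary to the choice of $\Phi$. Hence $\dot v=0$.

Now differentiate $1/v_j=\beta_j+\xi^I_j$ for $j\in I$. Since $\dot\beta=0$, we get $\sum_{k\in I}A_{kj}\dot\gamma_k/\gamma_k^2=0$. Admissibility makes $A$ block triangular, so $A_{II}$ is nonsingular and $\dot\gamma_I=0$.

Finally, differentiate $c_j+f_j^I=0$ for $j\in M$, multiply by $\dot m_j$ and sum. Since $\dot c=0$, this gives
$$\sum_{k\in I}\frac{\dot m^TQ_k\dot m}{\gamma_k}=0 .$$
For $k\notin I$, admissibility gives $Q_k\dot m=0$. Thus $\dot m^TQ_k\dot m=0$ for every $k$, so $\Psi^1\dot m=0$ and $\dot m=0$. This contradicts $\dot z\ne0$. ∎

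## Appendix B. Proof of Lemma 4.6

**Step 1: small increments.** Let $s=t-d$ with $0\le d<T$. Since $G(z^s)\le E_s$, the bounds (2.2) hold at $z^s$. We also have $\gamma_k\ge A_{kj}v_j$ and, by Cauchy–Schwarz, $(Q_km)_j^2\le A_{kj}\gamma_k$. After enlarging $C$, these facts give
$$\frac1{Cv_j}\le g_j\le\frac C{v_j},\qquad|f_j|\le\frac p{\sqrt{v_j}}\qquad\text{at }z^s. \tag{B.1}$$

Let $\bar z^s$ minimize $S_s$, and put $\chi(x)=x-1-\log x$. The function $S_s$ remains convex after its quadratic and logarithmic terms are removed. Optimality of $\bar z^s$ therefore gives, for $z\in\Omega$,
$$S_s(z)-S_s(\bar z^s)\ge\sum_jg_j(z^s)(m_j-\bar m_j^s)^2+\frac12\sum_j\chi(v_j/\bar v_j^s).$$
The left side equals $D_s$ at $z=z^s$ and is at most $D_s+\varepsilon_s$ at $z=z^{s+1}$. Hence
$$\bar m_j^s-m_j^s=o\big(\sqrt{v_j^s}\big),\qquad \bar v_j^s/v_j^s\to1, \tag{B.2}$$
and the same holds with $z^{s+1}$ in place of $\bar z^s$.

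In particular $z^{s+1}-z^s\to0$. All reference points of $S_t$ are thus within $o(1)$ of the bounded sequence $z^t$. Since $U_i$ is continuous and $U_i(z;z)=\mu_i(z)$, we get $E_t-G(z^t)\to0$.

**Step 2: retained pixels.** Pass to a subsequence with $z^t\to z^*$, and let $J=\{j:v_j^*=0\}$, with complement $I$. By (2.2), $m_J^*=0$. If $k\in J$ and $j\in I$, then $A_{kj}v_j^t\le Cv_k^t\to0$, so $A_{kj}=0$. Thus $I$ is admissible and $z^*\in\Omega_I$.

Superscripts $t$ and $*$ will denote evaluation at $z^t$ and $z^*$. The optimality conditions for $\bar z^t$ are
$$r_j^t:=\partial_{m_j}S_t(\bar z^t)=c_j^*+o(1)+f_j^t+2g_j^t(\bar m_j^t-m_j^t)\ge0,\qquad\bar m_j^tr_j^t=0, \tag{B.3}$$
$$1/\bar v_j^t=\beta_j^*+o(1)+\xi_j^t. \tag{B.4}$$
For $j\in I$, only indices $k\in I$ contribute to (3.1). Passing to the limit gives (4.1), so $z^*\in\mathcal S_I$.

**Step 3: pruned pixels.** Let $j\in J$. Multiplying (B.4) by $v_j^t$ gives $v_j^t\xi_j^t\to1$. The contributions of $k\in I$ tend to zero, so the column sums of $P^t$ tend to one.

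By (2.2) and (B.1)–(B.3), we have $\bar m_j^t=O(\sqrt{v_j^t})$ and $r_j^t=f_j^t+o(1/\sqrt{v_j^t})$. Complementarity gives $\bar m_j^tf_j^t\to0$, and then (B.1)–(B.2) give $m_j^tf_j^t\to0$. Sum over $j\in J$. The contributions of $k\in I$ again tend to zero, and $Q_k$ is supported on $J\times J$ for $k\in J$. Therefore
$$\sum_{k\in J}\frac{(m^t)^TQ_km^t}{\gamma_k^t}\to0 .$$
The $k$th term is nonnegative and equals one minus the $k$th row sum of $P^t$. So along a further subsequence, $P^t$ tends to a doubly stochastic matrix $P$.

**Step 4: the limiting value.** We use the standard entropy duality of matrix scaling. In the sums below, pairs $(k,j)$ with $P_{kj}=0$ are omitted. Since $P$ is doubly stochastic,
$$\sum_{k\in J}\log\frac{\gamma_k^t}{v_k^t}=\sum_{k,j}P_{kj}\log\frac{\gamma_k^t}{v_j^t}=\sum_{k,j}P_{kj}\log\frac{A_{kj}}{P^t_{kj}}\ \longrightarrow\ \theta:=\sum_{k,j}P_{kj}\log\frac{A_{kj}}{P_{kj}} .$$
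The left side is at least $2h_J$ because $\gamma_k^t\ge(A_{JJ}v_J^t)_k$. Hence $\theta\ge2h_J$.

Conversely, for every $w>0$, Jensen's inequality gives
$$\log(A_{JJ}w)_k\ge\sum_jP_{kj}\log\frac{A_{kj}w_j}{P_{kj}} .$$
Summing over $k$ and using the column sums of $P$ yields $2h_J\ge\theta$.

The remaining terms of $G(z^t)$ tend to $G_I(z^*)$. Together with Step 1, this gives $E_t\to G_I(z^*)+h_J$. ∎

## Appendix C. Proof of Theorem 4.7(e)

Let $z^t\to z^*\in\mathcal S_I$. Fix a leading block $B$ with scaling vector $w$, and a vector $u\ge0$ supported on $B$. Put
$$\tau_t=\sum_{j\in B}v_j^t,\qquad q_t=\sum_{k\in B}\frac{(m^t)^TQ_km^t}{\gamma_k^t}.$$

We first show that
$$v_j^t/\tau_t\to w_j,\qquad\gamma_k^t/\tau_t\to(Aw)_k\qquad(j,k\in B). \tag{C.1}$$
By (2.2) and strong connectivity, the ratios of the variances in $B$ are bounded. Any subsequence therefore has a further subsequence on which $v_B^t/\tau_t$ tends to a positive vector $w'$, which we extend by zero. By Lemma 4.6, we may also assume that $P^t$ tends to a doubly stochastic matrix $P$.

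The columns of $P$ indexed by $B$ are supported on the rows in $B$. They have total mass $|B|$, so $P_{BB}$ is doubly stochastic. Its row sums give $\gamma_k^t/\tau_t\to(Aw')_k$, and hence $P_{kj}=A_{kj}w_j'/(Aw')_k$ on $B\times B$. Uniqueness of the scaling vector gives $w'=w$, which proves (C.1).

The updates are exact, so (B.3)–(B.4) hold for the whole sequence with $\bar z^t=z^{t+1}$. For $j\in B$, only indices $k\in I\cup B$ contribute to (3.1). Below, $c$, $\beta$, $f^I$ and $\xi^I$ are evaluated at $z^*$. From (B.4) and $\log x\le x-1$,
$$\sum_{j\in B}\log\frac{v_j^t}{v_j^{t+1}}\le\sum_{j\in B}\Big(\frac{v_j^t}{v_j^{t+1}}-1\Big)\le\tau_t\big[(\beta+\xi^I)^Tw+o(1)\big]-q_t. \tag{C.2}$$

By (C.1), $\tau_tg_j^t$ has a limit $\hat g_j\in(0,\infty)$ for $j\in B$. Define $u_j^t=u_j\hat g_j/(\tau_tg_j^t)$ on $B$ and $u_j^t=0$ elsewhere. Then $u^t\ge0$ and $u^t\to u$. Multiply the inequality in (B.3) by $2\tau_tu_j^t$, sum over $j\in B$, and use
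$$2\tau_t(u^t)^TQ_km^t\le(m^t)^TQ_km^t+\tau_t^2(u^t)^TQ_ku^t\qquad(k\in B).$$
The result is
$$-q_t\le\tau_t\Big[2(c+f^I)^Tu+\sum_{k\in B}\frac{u^TQ_ku}{(Aw)_k}+o(1)\Big]+4\sum_{j\in B}u_j\hat g_j(m_j^{t+1}-m_j^t).$$
Combining this with (C.2) gives
$$\sum_{j\in B}\log\frac{v_j^t}{v_j^{t+1}}\le\tau_t\big[\Lambda_B(u)+o(1)\big]+4\sum_{j\in B}u_j\hat g_j(m_j^{t+1}-m_j^t).$$

Suppose $\Lambda_B(u)<0$. Then the first term on the right is eventually negative. The other terms telescope and $m^t$ is bounded, so $-\sum_{j\in B}\log v_j^t$ is bounded above. This contradicts $v_B^t\to0$. ∎

## References

[1] Y. Kaganovsky, S. Han, S. Degirmenci, D. G. Politte, D. J. Brady, J. A. O'Sullivan and L. Carin, *Alternating minimization algorithm with automatic relevance determination for transmission tomography under Poisson noise*, arXiv:1412.8464, 2014.

[2] E. D. Schifano, R. L. Strawderman and M. T. Wells, *MM algorithms for minimizing nonsmoothly penalized objective functions*, arXiv:1001.4776, 2010.

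[3] K. Lange, J.-H. Won, A. Landeros and H. Zhou, *Nonconvex optimization via MM algorithms: Convergence theory*, arXiv:2106.02805, 2021.

[4] H. Attouch, J. Bolte and B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems*, Math. Program., 137, 2013, pp. 91–129.

[5] M. Adly, A. Chazottes, E. Chouzenoux, J.-C. Pesquet and F. Sureau, *Variable Bregman majorization-minimization algorithms for nonconvex nonsmooth optimization, with application to Poisson imaging*, arXiv:2604.12829, 2026.

[6] H. Chen, J. Fan and A. M.-C. So, *A unified framework for iterate convergence of Bregman proximal methods*, arXiv:2608.05536, 2026.

[7] H. Wang, *On finite Gaussian mixtures: Finiteness of the number of modes and an application to NPMLE*, arXiv:2608.16675, 2026.

[8] C. Améndola and J. I. Rodriguez, *A ridgeline correspondence criterion: The number of modes of a Gaussian mixture is finite*, arXiv:2608.28558, 2026.

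[9] A. Okuno, *Unconditional finiteness of the number of critical points of Gaussian mixture densities*, arXiv:2608.30334, 2026.

[10] J. Ax, *On Schanuel's conjectures*, Ann. of Math., 93, 1971, pp. 252–268.

[11] S. Ahn, J. A. Fessler, D. Blatt and A. O. Hero, *Convergent incremental optimization transfer algorithms: Application to tomography*, IEEE Trans. Med. Imaging, 25, 2006, pp. 283–296.

[12] R. Sinkhorn and P. Knopp, *Concerning nonnegative matrices and doubly stochastic matrices*, Pacific J. Math., 21, 1967, pp. 343–348.

[13] L. van den Dries and C. Miller, *On the real exponential field with restricted analytic functions*, Israel J. Math., 85, 1994, pp. 19–56.

[14] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[15] M. Benaïm, *Dynamics of stochastic approximation algorithms*, Séminaire de Probabilités XXXIII, Lecture Notes in Math. 1709, Springer, 1999, pp. 1–68.
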